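# Regular inference as vertex coloring: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa Florêncio and Verwer showed that finding a smallest DFA consistent with a labeled sample can be translated into pure vertex coloring, with color classes serving as states. The difficulty lies in the *equality constraints*, which keep the automaton deterministic.

We encode these constraints in a different way, by tables of vertices in which each row and each column may use only one color besides a designated blank. Correctness follows from a chain of three equalities in one direction and one explicit coloring in the other. No gadget colorings have to be enumerated, and the same argument covers every number $k\ge3$ of states, using exactly $k$ colors.

The graph is also smaller. For a sample of total length $s$ over an alphabet $\Sigma$, it has $O(ks+k^2|\Sigma|)$ vertices, compared with the earlier $O(k^2s)$.

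*Keywords:* Regular inference, automata induction, vertex coloring, identification in the limit

## 1. Introduction

In regular inference one is given finitely many strings labeled positive or negative, and seeks a deterministic finite state automaton (DFA) with as few states as possible that classifies them all correctly. Coste and Nicolas [2] proposed to color the prefixes of the sample, one color per state. The *inequality constraints* of such a coloring keep conflicting prefixes apart, and are simply edges. Its *equality constraints* say that two prefixes of the same color still agree after a letter is appended. Heule and Verwer [7] expressed both kinds in propositional logic.

Costa Florêncio and Verwer [1] expressed both kinds in a single graph, and concluded that a coloring algorithm solves regular inference [1, Theorem 9]. Their proof analyzes a gadget made of three cliques in series. It proves a lemma about one stage of the gadget, enumerates nine colorings for $k=3$, and extends these to larger $k$ in three cases. A second construction then brings the number of gadgets down from quadratic to linear in the sample size.

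We prove the theorem with one construction and without these steps. For each letter we build a table whose rows are prefixes and whose columns are states. A prefix of color $i$ must write the color of its successor in column $i$, and all entries written in a column must agree. One color has to stand for an empty cell, so a table cannot check successors of that color. However, a violated equality constraint involves just two successor colors. Among three tables with different blanks, one will therefore detect it.

The ingredients are known. Cliques of size $k-2$ are used in [1], and the idea of collecting the constraints by state and letter comes from [7] and [1]. Imposing color lists through a palette clique is classical. Jaffke and Jansen [8] use it, and also use a vertex with a two-element list to connect two other vertices. We know of no earlier use of the tables with three blanks. Gadgets for equality constraints could also be drawn from the general results of Daneshgar, Rahimi and Taati [3] on simulating functions by colorings, or of Dvořák and Swart [4] on realizing sets of colorings. Those results need longer constructions of their own. Our proof relies on no outside result.

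Section 2 fixes notation. Section 3 gives the construction and proves it correct, and Section 4 derives the learning theorem. Section 5 counts vertices. Section 6, which the rest of the paper does not use, briefly verifies the original gadget as well. Section 7 concludes.

## 2. Background and notation

### 2.1. Regular inference

A *sample* is a pair $S=(S_+,S_-)$ of disjoint finite sets of strings over a finite alphabet $\Sigma$. A DFA is *consistent* with $S$ if it accepts all of $S_+$ and rejects all of $S_-$. Its size is its number of states. Transition functions are total, so that, as in state merging, every sample string ends in a state.

Let $V$ consist of the empty string $\epsilon$ and all prefixes of sample strings. These are the states of the augmented prefix tree acceptor (APTA) of $S$. We write $[k]=\{1,\dots,k\}$.

### 2.2. Translating regular inference

The following formulation goes back to [2].

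**Definition 1** *The* consistency graph $G_c$ *has vertex set $V$, and an edge between $u$ and $v$ whenever $uw\in S_+$ and $vw\in S_-$ for some string $w$. A map $c:V\to[k]$ is* admissible *if it is a proper coloring of $G_c$ and satisfies the equality constraints*

$$c(u)=c(v)\ \Longrightarrow\ c(ua)=c(va)\qquad(a\in\Sigma,\ \ ua,va\in V).\tag{E}$$

To *merge* the color classes of an admissible map $c$ is to form the DFA with states $c(V)$, start state $c(\epsilon)$, accepting states $c(S_+)$, and transitions $\delta(c(u),a)=c(ua)$ for $ua\in V$. These are well defined by (E). Any missing transitions are chosen arbitrarily.

**Lemma 2** *A consistent DFA with at most $k$ states exists if and only if an admissible map $c:V\to[k]$ exists. Merging the color classes of any such map gives such a DFA.*

**Proof.** Given the DFA, number its states and let $c(u)$ be the state reached by $u$. If $c(u)=c(v)$, then $uw$ and $vw$ reach the same state for every $w$. Hence $c$ is proper and satisfies (E).

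Conversely, in the merged DFA each $u\in V$ reaches $c(u)$, by induction on its length. So $S_+$ is accepted. Every negative string is adjacent in $G_c$ to every positive string, so its color lies outside $c(S_+)$ and it is rejected. □

### 2.3. Vertex coloring

Suppose that $k\ge3$ colors are available. We use two devices.

A *palette* is a clique $p_1,\dots,p_k$. We always name the colors so that $p_i$ has color $i$. To give a vertex the *list* $L\subseteq[k]$ is to join it to every $p_i$ with $i\notin L$, which confines its color to $L$.

To *bind* a set $X$ of vertices is to add a new clique of size $k-2$ and join each of its vertices to all of $X$. The new clique can be colored if and only if $X$ uses at most two colors. In particular, if a bound set contains $p_b$, then all its vertices not colored $b$ have the same color.

## 3. Encoding equality constraints into the graph

### 3.1. Three or more states

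**Definition 3** *Let $k\ge3$. To construct $G_k$, start with $G_c$ and a palette. For each letter $a$ occurring in $S$ and each $b\in\{1,2,3\}$, add a* table with blank $b$. *It has a row for each $u$ with $ua\in V$, a column for each $i\in[k]$, and a new vertex $m_{u,i}$ in each cell. In every table:*

1. *bind each row $u$ together with the vertices $ua$ and $p_b$;*
2. *bind each column together with $p_b$;*
3. *link each cell $m_{u,i}$ to $u$. If $i=b$, the link is an edge. Otherwise it is a new vertex with list $\{i,b\}$, adjacent to both $u$ and $m_{u,i}$.*

Thus $G_k$ is an ordinary graph that contains $G_c$ as an induced subgraph.

**Proposition 4** *Let $k\ge3$. A map $c:V\to[k]$ extends to a proper $k$-coloring of $G_k$ if and only if it is admissible.*

**Proof.** Let $c$ be a proper $k$-coloring of $G_k$. It is proper on $G_c$, so only (E) needs proof. Suppose that $c(u)=c(v)=i$ and $ua,va\in V$. Choose

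$$b\in\{1,2,3\}\setminus\{c(ua),c(va)\},$$

and consider the table for $a$ with blank $b$. The cell $m_{u,i}$ has a neighbor of color $b$, namely $u$ if $i=b$ and the link vertex otherwise. So $m_{u,i}$ is not colored $b$, and likewise neither is $m_{v,i}$. Row $u$, column $i$ and row $v$ now give, in turn,

$$c(ua)=c(m_{u,i})=c(m_{v,i})=c(va).$$

Conversely, let $c$ be admissible. In the table for $a$ with blank $b$, fix a color $b'\ne b$ and put

$$c(m_{u,i})=\begin{cases}
b&\text{if } c(u)\ne i,\\
c(ua)&\text{if } c(u)=i\text{ and }c(ua)\ne b,\\
b'&\text{if } c(u)=i\text{ and }c(ua)=b.
\end{cases}$$

We check the three items of Definition 3.

1. The bound set of row $u$ uses the colors $\{b,c(ua)\}$ or $\{b,b'\}$, so its clique can be colored.
2. The cells of column $i$ not colored $b$ are those with $c(u)=i$. By (E) they all receive the same color, so this clique can be colored too.
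3. If $i=b$, exactly one of $u$ and $m_{u,i}$ has color $b$, so their edge is properly colored. If $i\ne b$, give the link vertex color $b$ when $c(u)=i$, and color $i$ otherwise. Neither $u$ nor $m_{u,i}$ has that color.

No edges run between different binding cliques or link vertices, so these choices together form a proper coloring. □

### 3.2. One or two states

For $k\in\{1,2\}$, let $G_k$ be $G_3$ with the list $[k]$ given to every vertex of $V$. By Proposition 4, the proper 3-colorings of this graph restrict to exactly the admissible maps $V\to[k]$.

A third color is to be expected here. As noted in [1], consistency with two states is already **NP**-complete [5], whereas 2-colorability is in **P**.

## 4. Learning algorithm

The algorithm is that of [1, Definition 8], run on the graphs $G_k$. It uses two subroutines. CHROM_NR returns any integer between 1 and the chromatic number of its input. COLOR$(G,r)$ returns a proper $r$-coloring of $G$, or reports that none exists.

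**Definition 5** *On input $S$, the algorithm* LEARN *constructs $G_c$. Then, for $k=$* CHROM_NR$(G_c),\dots,|V|$, *it calls* COLOR$(G_k,\max\{k,3\})$. *At the first success it restricts the coloring to $V$, merges the color classes, and returns the resulting DFA.*

**Theorem 6** *For every sample $S$,* LEARN *returns a DFA of minimum size consistent with $S$.*

**Proof.** Let $k^*$ be the minimum size. By Lemma 2, it is the least $k$ for which an admissible map $V\to[k]$ exists. Admissible maps properly color $G_c$, and injective maps are admissible, so $\chi(G_c)\le k^*\le|V|$. By Proposition 4 and Subsection 3.2, the first success occurs at $k=k^*$ and yields an admissible map $V\to[k^*]$. By Lemma 2, merging gives a consistent DFA with at most $k^*$ states. □

The usual consequence for Gold's model of learning [6] follows.

**Corollary 7** LEARN *identifies the regular languages over $\Sigma$ in the limit from positive and negative data.*

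**Proof.** No hypothesis is larger than the minimal DFA of the target language. Up to isomorphism there are finitely many DFAs within that size, and each incorrect one is eventually contradicted by the data. From then on the output is the minimal DFA of the target, which is unique up to isomorphism. Numbering states in breadth-first order, with a fixed order on $\Sigma$, makes the output constant. □

## 5. Bounds

Let $k\ge3$, let $s$ be the total length of the sample, and let the APTA have $n\le s$ transitions carrying $\ell\le n$ distinct letters. The tables have $3n$ rows in all. Each row accounts for $k$ cells, $k-1$ link vertices and $k-2$ clique vertices. Each of the $3k\ell$ columns accounts for another $k-2$ clique vertices. Hence $G_k$ has

$$|V|+k+9(k-1)n+3k(k-2)\ell$$

vertices. This is $O(ks+k^2|\Sigma|)$, and also $O(k^2s)$ whatever the alphabet. The graph can be written down from Definition 3 in time polynomial in $k$ and the size of $S$.

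The more efficient construction of [1] has a palette, $k\ell$ transition vertices, and $kn$ gadgets of $3k-2$ vertices each. Its total is

$$|V|+k+k\ell+k(3k-2)n.$$

For a fixed alphabet and large samples, the tables therefore save a factor of order $k$.

Nothing need be lost on large alphabets either. A letter that labels only one transition imposes no equality constraint, so its tables or gadgets may be omitted. Counting only the remaining letters and transitions, we have $\ell\le n/2$. The second total then exceeds the first by

$$(3k^2-11k+9)n-(3k^2-7k)\ell\ \ge\ \tfrac32(k-2)(k-3)\,n\ \ge\ 0.$$

So running time bounds obtained from the number of vertices are at least as good for $G_k$.

## 6. The original gadget

The proof of Theorem 6 uses $G_k$ only through Proposition 4. We add a short check that the graph of [1] also satisfies that proposition, so that the theorem holds with either graph. The forward implication below is the argument of [1, Lemma 5]. Two formulas replace the case analysis for the converse.

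A *stage* from a pair of vertices $(u,v)$ to a pair $(u',v')$ adds the edges $uu'$ and $vv'$ and binds $\{v,u',v'\}$. The gadget of [1] is three stages in series. A stage allows the colors $(\alpha,\beta)\to(\alpha',\beta')$ exactly when

$$\alpha'\ne\alpha,\qquad\beta'\ne\beta,\qquad\alpha'\in\{\beta,\beta'\}.$$

So an equal pair can lead only to an equal pair. For $k\ge3$, three stages impose nothing more. Any pair reaches any equal pair, and any unequal pair reaches any unequal pair, by the respective routes

$$\begin{aligned}
&(\alpha,\beta)\to(\gamma,\gamma)\to(\gamma',\gamma')\to(\alpha',\alpha'),&&\gamma\notin\{\alpha,\beta\},\ \gamma'\notin\{\gamma,\alpha'\},\\
&(\alpha,\beta)\to(\beta,\gamma)\to(\gamma,\alpha')\to(\alpha',\beta'),&&\gamma\notin\{\beta,\alpha'\}.
\end{aligned}$$

The graph of [1] consists of $G_c$, a palette, vertices $t_{i,a}$, and a gadget from $(u,p_i)$ to $(ua,t_{i,a})$ for all $ua\in V$ and $i\in[k]$. Its gadgets thus say exactly that $c(ua)=c(t_{c(u),a})$ for all $ua\in V$. The vertices $t_{i,a}$ can be colored to satisfy this if and only if (E) holds.

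## 7. Conclusions

The equality constraints of regular inference can be enforced by limiting the rows and columns of a table to two colors. This gives the theorem of Costa Florêncio and Verwer with the same correspondence between colors and states, a shorter proof and, for a fixed alphabet and large samples, a factor of order $k$ fewer vertices. We have not tested whether coloring solvers run faster on the smaller graphs.
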